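\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\carre}{\hfill$\blacksquare$}

\title{\LARGE The Exact Worst-Case Domain of Attraction of a Vision-GPS Attitude Observer with a Matrix Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the initial errors from which the discrete-time attitude observer of Khosravian, Chin, Reid and Mahony converges for every persistently exciting motion. Measurements are noise-free and the gain is a symmetric matrix $0<L<2I_3$. If $L$ is not a multiple of the identity, these errors form exactly the closed ball of radius $4\arctan(\kappa^{-1/2})$ in $\SO$, where $\kappa$ is the condition number of $L(2I_3-L)^{-1}$. For every such gain, however slight its anisotropy, we also construct a periodic, persistently exciting motion under which the observer locks onto an exponentially stable error of 180 degrees. Hence the observer is almost globally convergent for all persistently exciting motions if and only if its gain is scalar. Finally, we show that forming the innovation with the midpoint of the measured and predicted directions restores almost global convergence for all $0<L<2I_3$, without changing the linearization.
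\end{abstract}

\section{Introduction}
A vehicle that carries a camera and a GPS receiver observes its direction of travel twice, in the camera frame and in the North-East-Down (NED) frame. If this direction keeps changing, the two observations determine the attitude. Khosravian, Chin, Reid and Mahony \cite{source} built a discrete-time observer on $\SO$ from this fact. Their observer descends a quadratic cost in which the residual is weighted by a positive definite matrix $L$. They prove local exponential stability for $L=lI_3$ with $0<l<2$, remark that the analysis extends to matrix gains, and report simulations that converge from very large initial errors.

Both matrix gains and large errors matter in this application. GPS is less accurate vertically than horizontally, which suggests a smaller weight on the vertical residual.\footnote{This tuning is also noted in a comment in the arXiv source file of \cite{source}.} Moreover, the initial attitude is unknown, so the initial error may be any rotation. It is therefore natural to ask how much of the domain of attraction is lost when the components of the residual are weighted unequally.

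The global theory of complementary filters mostly concerns one scalar weight per measured direction. With such weights, almost global convergence is known in continuous time for two constant references \cite{mahony} and for a single persistently exciting reference \cite{trumpf}, and in discrete time for two constant references \cite{barrau}. Observers with memory need less excitation \cite{yi}. Berkane and Tayebi \cite{berkane} solve the error dynamics of the filter of \cite{mahony} explicitly, and in those dynamics the rotations by 180 degrees form an invariant set. Their weighting matrix enters a cost that is linear in the attitude error, and it plays a different role from $L$.

The closest work known to us is that of Melis, Berkane, Mahony and Hamel \cite{melis} on scalar measurements. Their Lemma 1 treats a continuous-time innovation of the form studied here, with $L$ a multiple of a rank-two projector. Under an additional alignment condition on the motion, it certifies a ball of radius less than 90 degrees. That condition is sufficient only. We are not aware of an exact domain of attraction for a matrix-weighted residual, or of a result deciding which positive definite weights retain almost global convergence.

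In this paper, we settle both questions for the observer of \cite{source} with $0<L<2I_3$ and noise-free measurements. We compute the set of errors that converge for every persistently exciting motion. It is a round ball even though the gain is anisotropic, and it does not depend on the middle eigenvalue of $L$. A small ball would still be compatible with almost global convergence along each individual motion. We exclude this by constructing, for every non-scalar gain, a motion with an attracting periodic orbit of 180 degree errors. We then remove the defect by changing one factor in the innovation. The averaged direction that we use appears in the equivariant filter of van Goor, Hamel and Mahony \cite[Lemma 5.3]{eqf}, where it reduces the local linearization error. What we add is its global effect, and a converse. Our negative results are worst-case statements, and the excitation constants of the motions involved depend on the construction.

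Section \ref{sec:problem} states the problem and Section \ref{sec:quat} expresses it in quaternions. The domain of attraction is found in Section \ref{sec:stability} (Theorem \ref{th:domain}), and the attracting orbits in Section \ref{sec:lock} (Theorem \ref{th:lock}). Section \ref{sec:design} treats the modified observer (Theorem \ref{th:mid}). An example and conclusions follow in Sections \ref{sec:example} and \ref{sec:conclusion}.

\section{Problem formulation}\label{sec:problem}
Let $R_k\in\SO$ be the attitude of the camera with respect to the NED frame. Visual odometry supplies the increment $Q_k$ in $R_{k+1}=R_kQ_k$ and the direction of travel $p_k^C=R_k^\top p_k$. GPS supplies the unit vector $p_k\in\mathrm S^2$. The observer of \cite{source} is
\begin{align}
\hat R_{k+1}&=\exp\big((\omega_k)_\times\big)\hat R_kQ_k,\label{eq:obs}\\
\omega_k&=(Lr_k)\times y_k,\label{eq:inn}
\end{align}
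where $a_\times b=a\times b$, the predicted direction is $y_k=\hat R_kp_k^C$, and the residual is $r_k=y_k-p_k$. The error $E_k=\hat R_kR_k^\top$ satisfies $y_k=E_kp_k$ and
\begin{align}
E_{k+1}=F_{p_k}(E_k):=\exp\big((\omega_k)_\times\big)E_k.\label{eq:err}
\end{align}
We denote the rotation angle of $E$ by $\angle E\in[0,\pi]$, and call $E$ a \emph{half-turn} if $\angle E=\pi$.

A \emph{motion} is any sequence $(p_k)_{k\ge0}$ in $\mathrm S^2$. As in \cite{source}, it is \emph{persistently exciting} (PE) if there are an integer $T\ge1$ and a number $\beta>0$ such that
\begin{align}
\frac1{T+1}\sum_{i=k}^{k+T}(I_3-p_ip_i^\top)\ge\beta I_3\quad\text{for all }k\ge0.\label{eq:pe}
\end{align}
In particular, a motion is PE if two fixed non-parallel directions both recur with bounded gaps.

\begin{assumption}\label{as:gain}
The gain $L$ is symmetric, with eigenvalues $0<\lambda_1\le\lambda_2\le\lambda_3<2$ and corresponding orthonormal eigenvectors $e_1,e_2,e_3$.
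\end{assumption}

The upper bound is already necessary for local exponential stability under all PE motions. Indeed, the linearization of $F_p$ at $I_3$ is $I_3+p_\times Lp_\times$, so alternating $p=e_1$ and $p=e_2$ multiplies the vector $e_2$ by $1-\lambda_3$ in each period. We call $L$ \emph{scalar} if $\lambda_1=\lambda_3$.

Our aim is to determine the worst-case domain of attraction
\[
\mathcal D:=\{E_0\in\SO:\ E_k\to I_3\text{ for every PE motion}\}.
\]
We also ask whether, for each PE motion, almost every $E_0$ converges. The answers involve the matrix $K:=L(2I_3-L)^{-1}$, its eigenvalues $k_i=\lambda_i/(2-\lambda_i)$, and the constants
\begin{gather}
\kappa:=\frac{k_3}{k_1},\qquad w_\star:=\frac{\kappa-1}{\kappa+1}=\frac{\lambda_3-\lambda_1}{\lambda_1+\lambda_3-\lambda_1\lambda_3},\nonumber\\
\theta_\star:=2\arccos w_\star=4\arctan(\kappa^{-1/2}).\label{eq:theta}
\end{gather}
We also put $\gamma:=\min_i\lambda_i(2-\lambda_i)$.

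\section{The error dynamics in quaternion form}\label{sec:quat}
Write $E=I_3+2wx_\times+2x_\times^2$, where $(w,x)$ is a unit quaternion. Unless stated otherwise, $w=w(E):=\cos(\angle E/2)\ge0$. For $p\in\mathrm S^2$ put
\[
y=Ep,\qquad r=y-p,\qquad m=\tfrac12(y+p).
\]
Since $r=2w\,x\times p+2x\times(x\times p)$, we have
\begin{gather}
\|r\|=2\|x\times p\|,\qquad\|m\|^2=1-\tfrac14\|r\|^2,\label{eq:norms}\\
x^\top r=m^\top r=0,\qquad 2x\times m=wr.\label{eq:cayley}
\end{gather}
The last identity is the classical Cayley relation, which also underlies the static estimator of \cite{olae}.

Let $\omega$ be any innovation. Put $\Omega=\|\omega\|$ and $S=\sin(\Omega/2)/\Omega$, with $S=1/2$ at $\Omega=0$. A quaternion of $\exp(\omega_\times)E$ is
\begin{align}
\begin{split}
w^+&=w\cos(\Omega/2)-S\,\omega^\top x,\\
x^+&=x\cos(\Omega/2)+S(w\omega+\omega\times x).
\end{split}\label{eq:product}
\end{align}
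Suppose that $\Omega\le4$, as is the case for \eqref{eq:inn}. The two quaternions are at distance $2\sin(\Omega/4)$, so
\begin{align}
\|x^+-x\|\le\Omega/2.\label{eq:step}
\end{align}
With $g(\Omega):=4\Omega\tan(\Omega/4)$, the first line of \eqref{eq:product} becomes
\begin{align}
w^+-w=\tfrac S4\big(-4\omega^\top x-w\,g(\Omega)\big).\label{eq:dw}
\end{align}
The function $(\tan u-u)/u^3$ increases on $(0,1]$, and $\tan1<8/5$. Also $S\ge(\sin2)/4$. Hence
\begin{align}
0\le g(\Omega)-\Omega^2\le\tfrac3{80}\Omega^4,\qquad S\ge\tfrac15.\label{eq:g}
\end{align}

We will also consider all innovations of the form
\begin{align}
\omega=(Lr)\times m+\nu(y,p),\qquad\|\nu(y,p)\|\le C\|r\|^2,\label{eq:class}
\end{align}
where $\nu$ is continuous and $C$ is a constant. The innovation \eqref{eq:inn} corresponds to $\nu=\frac12(Lr)\times r$. The class \eqref{eq:class} contains every $C^2$ function of $(y,p)$ that agrees with \eqref{eq:inn} to first order along $y=p$. We use the symbols $F_p$ and $\mathcal D$ for these innovations as well.

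\section{Stability analysis}\label{sec:stability}
The following theorem identifies $\mathcal D$ and describes what happens on either side of its boundary.

\begin{theorem}\label{th:domain}
Consider the observer \eqref{eq:obs}--\eqref{eq:inn} under Assumption \ref{as:gain}.

(i) If $\angle E_0<\theta_\star$ and the motion satisfies \eqref{eq:pe}, then $\angle E_k$ is non-increasing and
\begin{gather}
\|I_3-E_k\|_F^2\le2\|I_3-E_0\|_F^2\,\alpha^{\lfloor k/(T+1)\rfloor},\label{eq:rate}\\
\alpha:=1-\frac{\gamma\,(w(E_0)-w_\star)\,\beta(T+1)}{5(1+\lambda_3T)^2}\in(0,1).\nonumber
\end{gather}

(ii) If $\angle E_0>\theta_\star$, then for every $\varepsilon>0$ there is a PE motion such that $\angle E_k>\pi-\varepsilon$ for all large $k$, while $\|r_k\|<\varepsilon$ and $\|p_{k+1}-p_k\|<\varepsilon$ for all $k$.

(iii) If $L$ is not scalar, then
\[
\mathcal D=\{E\in\SO:\ \angle E\le\theta_\star\}.
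\]
If $L$ is scalar, then $\mathcal D=\{E:\angle E<\pi\}$.
\end{theorem}

The scalar case is the expected discrete-time counterpart of \cite{trumpf}. The proof rests on two lemmas, established in Appendices \ref{app:step} and \ref{app:steer}. The first shows that $\theta_\star$ is precisely the angle beyond which a single update can increase the error.

\begin{lemma}\label{lem:step}
Consider \eqref{eq:inn} under Assumption \ref{as:gain}. If $w\ge w_\star$ and $w>0$, then for every $p\in\mathrm S^2$,
\begin{align}
w^+-w\ge\frac{\gamma(w-w_\star)}{20}\|r\|^2+\frac w{200}(r^\top Lr)^2.\label{eq:key}
\end{align}
If $L$ is not scalar, the following holds with $\bar w=w_\star$.

(G) For every $w\in(0,\bar w)$ and $\varepsilon>0$, there are $E$ and $p$ with $w(E)=w$, $\|Ep-p\|<\varepsilon$ and $w(F_p(E))<w$.
\end{lemma}

The second lemma explains why $\mathcal D$ is round. A small residual moves the axis of the error at first order, but changes its angle only at second order. A slow motion can therefore carry the axis to the worst direction almost without affecting the angle.

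\begin{lemma}\label{lem:steer}
Consider an innovation \eqref{eq:class} under Assumption \ref{as:gain}, and suppose that (G) holds for some $\bar w\in(0,1)$. Let $w(E_0)<\bar w$ and $\varepsilon>0$. Call a step $(E,p)$ \emph{admissible} if $w(E)<\bar w$ and $\|Ep-p\|<\varepsilon$.

(a) Finitely many admissible steps take $E_0$ into any given neighbourhood of any given half-turn.

(b) There is a PE motion, all of whose steps are admissible, such that $\angle E_k>\pi-\varepsilon$ for all large $k$.
\end{lemma}

\textit{Proof of Theorem \ref{th:domain}:} Propagate the quaternion $(w_k,x_k)$ by \eqref{eq:product}, and put $s_k=\|x_k\times p_k\|=\|r_k\|/2$.

(i) By \eqref{eq:key} and induction,
\begin{align}
w_{k+1}-w_k\ge\tfrac15\gamma(w_0-w_\star)s_k^2\ge0.\label{eq:mono}
\end{align}
As in \cite{source}, we compare the errors in a window with the error at its start. By \eqref{eq:step}, $\|x_{j+1}-x_j\|\le\lambda_3s_j$. Hence, for $k\le i\le k+T$,
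\[
\|x_k\times p_i\|\le s_i+\lambda_3\sum_{j=k}^{i-1}s_j.
\]
Viewed as a vector indexed by $i$, the last sum is a sum of $T$ truncated shifts of $(s_i)$. The triangle inequality and \eqref{eq:pe} give
\begin{align*}
(1+\lambda_3T)^2\sum_{i=k}^{k+T}s_i^2&\ge\beta(T+1)\|x_k\|^2\\
&\ge\beta(T+1)(1-w_k).
\end{align*}
Summing \eqref{eq:mono} over the window yields $1-w_{k+T+1}\le\alpha(1-w_k)$. Here $\alpha\ge4/5$, because $\beta\le1$ and $\gamma\le\min(1,2\lambda_3)$. Since $\|I_3-E\|_F^2=8(1-w^2)$ lies between $8(1-w)$ and $16(1-w)$, we obtain \eqref{eq:rate}.

(ii) The hypothesis forces $w_\star>0$. Apply Lemma \ref{lem:steer}(b) with $\bar w=w_\star$ and a tolerance $\varepsilon'\le\varepsilon$. Along the resulting motion, $\|x_k\|^2\ge1-w_\star^2$ and $\|x_k\times p_k\|<\varepsilon'/2$. By \eqref{eq:step}, also $\|x_k\times p_{k+1}\|<3\varepsilon'/2$. The lines spanned by $p_k$ and $p_{k+1}$ therefore meet at an angle $O(\varepsilon')$, uniformly in $k$. Replacing $p_k$ by $-p_k$ changes neither $F_{p_k}$, nor $\|r_k\|$, nor \eqref{eq:pe}. Taking $\varepsilon'$ small and choosing the signs successively gives $\|p_{k+1}-p_k\|<\varepsilon$.

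(iii) For non-scalar $L$, only the case $w_0=w_\star\in(0,1)$ remains. The error is constant as long as the residual vanishes, so \eqref{eq:norms} and \eqref{eq:pe} force a first index $k$ with $r_k\ne0$. The last term of \eqref{eq:key} gives $w_{k+1}>w_\star$, and (i) applies from then on.

For $L=lI_3$ we have $\theta_\star=\pi$ and $\omega=l\,r\times m$. Then \eqref{eq:cayley} gives $\omega^\top x=-lw\|r\|^2/2$. By \eqref{eq:product}, half-turns remain half-turns, so they are not in $\mathcal D$. \carre

By part (ii), a bound on the turning rate of the vehicle does not enlarge $\mathcal D$. Nor can a fixed threshold on the residual detect every failure.

\section{Loss of almost global convergence}\label{sec:lock}
The motion in Theorem \ref{th:domain}(ii) is tailored to one initial error, and the resulting trajectory could be unstable. We now show that failure also occurs on open sets. A periodic motion is said to \emph{lock} the observer if it is PE and \eqref{eq:err} has a locally exponentially stable periodic solution consisting of half-turns.

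\begin{theorem}\label{th:lock}
Consider \eqref{eq:obs}--\eqref{eq:inn} under Assumption \ref{as:gain}, with $L$ not scalar.

(i) Some periodic motion that uses at most four directions locks the observer.

(ii) If $\kappa>2$, the observer is locked by motions of period two whose directions lie in $\operatorname{span}(e_1,e_2)$ and are arbitrarily close to $e_2$.

(iii) If $\angle E_0>\theta_\star$, there is an eventually periodic PE motion under which $\angle E_k\to\pi$ exponentially for all initial errors in a neighbourhood of $E_0$.
\end{theorem}

Together with Theorem \ref{th:domain}(iii), this shows that under Assumption \ref{as:gain} \emph{the observer is almost globally convergent for every PE motion if and only if $L$ is scalar.}

\textit{Proof of Theorem \ref{th:lock}:} We work near an invariant circle of half-turns. Let $e$, $f$ and $f'=e\times f$ be orthonormal eigenvectors of $L$, with eigenvalues $\lambda$, $\lambda_f$ and $\lambda_{f'}$. Define
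\begin{align*}
v(\psi)&=f\cos\psi+f'\sin\psi,\qquad u(\psi)=e\times v(\psi),\\
\mu(\psi)&=u^\top Lu=\lambda_f\sin^2\psi+\lambda_{f'}\cos^2\psi,\\
\sigma(\psi)&=u^\top Lv=(\lambda_{f'}-\lambda_f)\sin\psi\cos\psi.
\end{align*}
Let $H(\psi)$ be the half-turn about $v(\psi)$. As local coordinates we take $(w,\zeta,\psi)$, where
\[
x=\zeta e+\sqrt{1-w^2-\zeta^2}\,v(\psi)
\]
and $w$ may have either sign. A map that preserves the circle $w=\zeta=0$ has a block triangular Jacobian on it. We call its $(w,\zeta)$ block the \emph{normal block} and $\partial\psi^+/\partial\psi$ the \emph{tangential factor}. Both are multiplicative under composition. Appendix \ref{app:jac} computes the following two types of step.

The input $p=v(\psi+d)$ sends $H(\psi)$ to $H(\psi+\delta)$, where
\begin{align}
\delta(\psi,d)=\sin d\,(\mu\cos d+\sigma\sin d).\label{eq:delta}
\end{align}
Its normal block $M(\psi,d)$ is symmetric. With $\sinc\delta=(\sin\delta)/\delta$, the entries are
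\begin{align}
\begin{split}
M_{11}&=\cos\delta+\sinc\delta\,(2\mu-\lambda)\sin^2d,\\
M_{12}&=\sinc\delta\,\sin d\,\big((\mu-\lambda)\cos d-\sigma\sin d\big),\\
M_{22}&=\cos\delta-\sinc\delta\,\cos d\,(\lambda\cos d+2\sigma\sin d).
\end{split}\label{eq:M}
\end{align}
For $d=0$, the point $H(\psi)$ is fixed, $M=\diag(1,1-\lambda)$, and the tangential factor is $1-\mu\in(-1,1)$.

The input $p=e$ fixes every $H(\psi)$. If $(w,\zeta)$ is identified with the vector $wv+\zeta u$, its normal block $A(\psi)$ acts by
\begin{align}
f\mapsto(1+2\lambda-\lambda_{f'})f,\qquad f'\mapsto(1+2\lambda-\lambda_f)f'.\label{eq:A}
\end{align}

Since $\partial_d\delta(\psi,0)=\mu>0$, for small $\psi$ and $\psi'$ there is a unique small $d(\psi,\psi')$ that sends $H(\psi)$ to $H(\psi')$. It is smooth in $(\psi,\psi')$ and equals $(\psi'-\psi)/\lambda_{f'}$ to first order.

(i) Take $e=e_2$ and $f=e_1$. For small $\psi_0$ and $\psi$, the two-step excursion $H(\psi)\to H(\psi_0)\to H(\psi)$ has normal block
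\[
G(\psi)=M\big(\psi_0,d(\psi_0,\psi)\big)\,M\big(\psi,d(\psi,\psi_0)\big).
\]
We claim that $G_{12}(0)\ne0$ for all sufficiently small $\psi_0\ne0$. Write $d_0=d(0,\psi_0)$ and $d_1=d(\psi_0,0)$. Both are nonzero.

If $\lambda_2<\lambda_3$, then \eqref{eq:M} gives
\begin{align*}
G_{12}(0)&=(\lambda_3-\lambda_2)\big(d_0+(1-\lambda_2)d_1\big)+O(\psi_0^2)\\
&=(\lambda_3-\lambda_2)\frac{\lambda_2}{\lambda_3}\psi_0+O(\psi_0^2),
\end{align*}
which proves the claim in this case.

If $\lambda_2=\lambda_3$, the off-diagonal entry reduces to
\[
M_{12}(\psi,d)=-(\lambda_3-\lambda_1)\sinc\delta\,\sin d\,\sin\psi\,\sin(\psi+d).
\]
It vanishes at $\psi=0$, so $G_{12}(0)=M_{12}(\psi_0,d_1)M_{22}(0,d_0)$. Using $\psi_0=\lambda_3\sin d_0\cos d_0$, we find
\[
M_{22}(0,d_0)=\frac{\sin(d_0-\psi_0)}{\sin d_0}.
\]
Thus $G_{12}(0)=0$ requires $d_0=\psi_0$ or $d_1=-\psi_0$, that is,
\[
\delta(0,\psi_0)=\psi_0\quad\text{or}\quad\delta(\psi_0,-\psi_0)=-\psi_0.
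\]
Each equation sets a trigonometric polynomial equal to a nonzero linear function. Neither is an identity, so by analyticity their solutions are isolated. This proves the claim. Fix such a $\psi_0$.

The multipliers in \eqref{eq:A} are $\chi_1=1+2\lambda_2-\lambda_3$ and $\chi_3=1+2\lambda_2-\lambda_1$. We have $\chi_3>1$ and $-1<\chi_1<\chi_3$, so $|\chi_1|<\chi_3$. The first column of $A(\psi)^N$ is
\[
\begin{pmatrix}\chi_1^N\cos^2\psi+\chi_3^N\sin^2\psi\\(\chi_3^N-\chi_1^N)\sin\psi\cos\psi\end{pmatrix}.
\]
Hence, as $N\to\infty$, the quantity $\chi_3^{-N}\big(G(\psi)A(\psi)^N\big)_{11}$ tends to
\[
\sin\psi\,\big(G_{11}(\psi)\sin\psi+G_{12}(\psi)\cos\psi\big).
\]
This limit changes sign at $\psi=0$, because $G_{12}(0)\ne0$. By the intermediate value theorem, there are a finite $N$ and a small $\psi$ such that
\begin{align}
\big(G(\psi)A(\psi)^N\big)_{11}=0.\label{eq:zero}
\end{align}

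Let one period of the motion consist of $N$ inputs $e_2$, the two inputs of the excursion, and $J$ inputs $v(\psi)$. This motion is PE, and the solution through $H(\psi)$ is periodic and consists of half-turns. The normal block of the period map is
\[
\diag\big(1,(1-\lambda_2)^J\big)\,G(\psi)A(\psi)^N.
\]
By \eqref{eq:zero}, it tends to a nilpotent matrix as $J\to\infty$. The tangential factor is a constant times $(1-\mu(\psi))^J$, which tends to zero. For large $J$, all three eigenvalues of the period map lie in the open unit disc. This proves (i).

(ii) Now take $e=e_3$ and $f=e_2$, so that $\lambda=\lambda_3$ and $\lambda_{f'}=\lambda_1$. For small $\psi_0>0$ let
\[
d=d(-\psi_0,\psi_0)=2\psi_0/\lambda_1+O(\psi_0^2).
\]
Since $\delta(-\psi,-d)=-\delta(\psi,d)$, the alternating inputs $v(\pm(d-\psi_0))$ exchange $H(-\psi_0)$ and $H(\psi_0)$. They are not parallel, because $\lambda_1<2$. The tangential factor of the period map tends to $(1-\lambda_1)^2<1$ as $\psi_0\to0$.

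Let $\Sigma=\diag(1,-1)$ and $M=M(-\psi_0,d)$. By \eqref{eq:M}, $M(\psi_0,-d)=\Sigma M\Sigma$, so the normal block of the period map is $(\Sigma M)^2$. Moreover,
\begin{gather*}
M_{11}=1+\big(2\lambda_1-\lambda_3-\tfrac12\lambda_1^2\big)d^2+O(d^3),\\
M_{12}=(\lambda_1-\lambda_3)d+O(d^2),\quad M_{22}=1-\lambda_3+O(d).
\end{gather*}
One eigenvalue of $\Sigma M$ tends to $\lambda_3-1\in(-1,1)$. The other, $\chi$, is real, tends to $1$, and solves $(\chi-M_{11})(\chi+M_{22})+M_{12}^2=0$. Therefore
\begin{align}
\frac{\chi-1}{d^2}\to{}&2\lambda_1-\lambda_3-\frac{\lambda_1^2}2-\frac{(\lambda_3-\lambda_1)^2}{2-\lambda_3}\nonumber\\
&=\tfrac12\lambda_1(2-\lambda_1)(2-\kappa).\label{eq:chi}
\end{align}
If $\kappa>2$, then $0<\chi<1$ for small $\psi_0$, which proves (ii).

(iii) The orbit in (i) attracts an open neighbourhood of its initial point $H(\psi)$. By Lemmas \ref{lem:step} and \ref{lem:steer}(a), a finite input sequence takes $E_0$ into that neighbourhood. By continuity, it does the same for all errors near $E_0$. Follow this sequence by the periodic motion of (i). \carre

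\begin{remark}
In a suitable norm, the period map of a locking motion sends a small closed ball into its interior. This property survives small perturbations of the individual steps. Hence an open set of errors stays near 180 degrees for every motion that is uniformly close enough to the locking one, whether periodic or not.
\end{remark}

\section{Observer design on $\SO$}\label{sec:design}
The defect is caused by the term $\nu=\frac12(Lr)\times r$, which is invisible to linearization and vanishes for scalar gains. Deleting it gives the midpoint innovation
\begin{align}
\omega_k=\big(L(y_k-p_k)\big)\times\frac{y_k+p_k}2.\label{eq:mid}
\end{align}
It uses the same average of measured and predicted outputs as \cite[Lemma 5.3]{eqf}. The next theorem shows that this change suffices. It also shows that its component along $m$ is forced, to second order, if all errors below 180 degrees are to converge.

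\begin{theorem}\label{th:mid}
Consider \eqref{eq:obs} under Assumption \ref{as:gain}.

(i) With the innovation \eqref{eq:mid}, $\mathcal D=\{E:\angle E<\pi\}$. For every $E_0$ in this set, the conclusion of Theorem \ref{th:domain}(i) holds with $w_\star$ replaced by $0$.

(ii) If an innovation \eqref{eq:class} has $\mathcal D\supseteq\{E:\angle E<\pi\}$, then $m^\top\nu(y,p)=o(\|r\|^2)$ uniformly as $r\to0$.
\end{theorem}

\textit{Proof of Theorem \ref{th:mid}:} For every innovation \eqref{eq:class}, the relation \eqref{eq:cayley} gives
\begin{align}
\omega^\top x=-\tfrac12w\,r^\top Lr+\nu^\top x.\label{eq:wx}
\end{align}

(i) Here $\nu=0$, so half-turns remain half-turns by \eqref{eq:product}. We have $\Omega\le\|Lr\|\|m\|$ and $\Omega\le2\|r\|$. By \eqref{eq:g} and \eqref{eq:norms},
\begin{align*}
g(\Omega)&\le\Omega^2\big(1+\tfrac1{16}\Omega^2\big)\\
&\le\|Lr\|^2\big(1-\tfrac14\|r\|^2\big)\big(1+\tfrac14\|r\|^2\big)\le\|Lr\|^2.
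\end{align*}
Substitution into \eqref{eq:dw} yields
\[
w^+-w\ge\tfrac14Sw\,r^\top(2L-L^2)r\ge\tfrac1{20}\gamma w\|r\|^2.
\]
This gives \eqref{eq:mono} with $w_\star$ replaced by $0$, and the rest of the proof of Theorem \ref{th:domain}(i) is unchanged.

(ii) Suppose the conclusion fails. Then there are $c_0>0$ and a sequence of pairs $(y,p)$ with $0<\|r\|\to0$ and $|m^\top\nu|\ge c_0\|r\|^2$. Let $\bar w=\frac12\min(1,c_0)$ and fix $w\in(0,\bar w)$. Far enough along the sequence, define
\[
x=\frac{w\,m\times r}{2\|m\|^2}\pm\sqrt{1-\frac{w^2}{\|m\|^2}}\;\frac m{\|m\|},
\]
where the sign is that of $m^\top\nu$. Then $(w,x)$ is a unit quaternion and $2x\times m=wr$, that is,
\[
(wI_3-x_\times)y=(wI_3+x_\times)p.
\]
Let $E$ be the corresponding rotation. By \eqref{eq:cayley}, $Ep$ solves the same equation as $y$. As $wI_3-x_\times$ is invertible, $Ep=y$. Now \eqref{eq:wx} and $L<2I_3$ give
\[
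\omega^\top x\ge\big(c_0\sqrt{1-w^2}-w-o(1)\big)\|r\|^2>0.
\]
By \eqref{eq:product}, eventually $0<w^+<w$. Hence (G) holds. By Lemma \ref{lem:steer}(b), no error with $0<w(E)<\bar w$ belongs to $\mathcal D$, which is a contradiction. \carre

\section{Example}\label{sec:example}
A ball of radius $\theta$ occupies the fraction $(\theta-\sin\theta)/\pi$ of the Haar measure of $\SO$. Evaluating \eqref{eq:theta} gives the following sizes of $\mathcal D$ for the innovation \eqref{eq:inn}.
\begin{center}
\begin{tabular}{c|cccc}
$\kappa$&1.1&2&4&10\\\hline
$\theta_\star$ (deg)&174.5&141.1&106.3&70.2\\
fraction of $\SO$&0.94&0.58&0.28&0.09
\end{tabular}
\end{center}

The experiments of \cite{source} use $L=0.004I_3$, for which $\mathcal D$ omits only the half-turns. Suppose that the vertical weight is lowered, so that $L=\diag(0.004,0.004,0.001)$ in the NED frame. Then $\kappa\approx4.006$ and $\theta_\star\approx106$ degrees.

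For this gain, $e_1$ is vertical and $e_2$ may be any horizontal direction. Theorem \ref{th:lock}(ii) then describes a vehicle on a straight road whose velocity tilts slightly up and down at alternate samples. An estimate that is upside down about the direction of travel is attracting, although by \eqref{eq:chi} the attraction is slow for small tilts. With the same gain and motion, the innovation \eqref{eq:mid} converges from every error below 180 degrees.

\section{Conclusion}\label{sec:conclusion}
For symmetric gains $0<L<2I_3$ and noise-free measurements, we have determined the errors from which the observer of \cite{source} converges under all PE motions. Every non-scalar gain shrinks this set to a ball of radius $\theta_\star<\pi$, and admits a PE motion with a stable error of 180 degrees. The midpoint innovation removes both effects and keeps the linearized behaviour. We have not determined the worst-case domain when the constants $(T,\beta)$ are prescribed, or when the motion is confined to a given plane.

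\appendices
\section{}\label{app:step}
Proof of Lemma \ref{lem:step}: If $r=0$, then \eqref{eq:key} is trivial. Let $w>0$ and $\rho:=\|r\|>0$, so that $x\ne0$. Put $\tau=\|x\|/w$. By \eqref{eq:cayley}, the vectors $\hat r=r/\rho$, $n=x/\|x\|$ and $\hat t=n\times\hat r$ are orthonormal. Write
\[
L\hat r=a\hat r+b_1\hat t+b_2n,\qquad m=m_1\hat t+m_2n,
\]
and $b=(b_1^2+b_2^2)^{1/2}$. The Cayley relation gives $\rho=-2\tau m_1$ and $2x\times y=wr+x\times r$. Hence, with $V:=y^\top Lr$,
\[
-2\omega^\top x=w\rho^2(a+\tau b_1),\qquad\Omega^2=\rho^2(a^2+b^2)-V^2.
\]
Define $c=2a-a^2-b^2$, $q=c-2\tau b$ and $U=\tau(b+b_1)\ge0$. Then \eqref{eq:dw} becomes the exact identity
\begin{align}
w^+-w=\frac{Sw}4\Big(\rho^2q+2\rho^2U+V^2-\big(g(\Omega)-\Omega^2\big)\Big).\label{eq:exact}
\end{align}

We first show that the terms other than $\rho^2q$ have a positive sum, for residuals of any size. Let $h=\frac12r^\top Lr=\frac12a\rho^2$, so that $h\le\rho^2$. From $y=m+r/2$ we get
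\[
V-h=-2\tau m_1(m_1b_1+m_2b_2).
\]
Consequently,
\begin{multline*}
V-h+\|m\|^2U\\
=\tau\big(\|m\|^2b+(m_2^2-m_1^2)b_1-2m_1m_2b_2\big)\ge0,
\end{multline*}
because the vector $(m_2^2-m_1^2,\,-2m_1m_2)$ has length $\|m\|^2$. As $\|m\|\le1$, it follows that $U+V\ge h$. Using $V^2\ge2hV-h^2$, we obtain
\[
2\rho^2U+V^2\ge2h(U+V)-h^2\ge h^2.
\]
Also $\Omega^2\le\|Lr\|^2\le2r^\top Lr=4h$, so \eqref{eq:g} gives $g(\Omega)-\Omega^2\le\frac35h^2$. Therefore
\begin{align}
w^+-w\ge\tfrac14S\big(wq\rho^2+\tfrac25wh^2\big).\label{eq:almost}
\end{align}

Next we determine the sign of $q$. Put $z=(2I_3-L)\hat r$. Then $Kz=L\hat r$, and
\[
z^\top Kz=c=\hat r^\top(2L-L^2)\hat r\ge\gamma,\qquad\|z\times Kz\|=2b.
\]
We use the Kantorovich bound on the angle between $z$ and $Kz$ \cite{greub,gustafson}. It follows from $(k_3I_3-K)(K-k_1I_3)\ge0$, which gives
\begin{align*}
(k_1+k_3)z^\top Kz&\ge\|Kz\|^2+k_1k_3\|z\|^2\\
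&\ge2\sqrt{k_1k_3}\,\|z\|\|Kz\|.
\end{align*}
Thus the angle is acute and its sine is at most $w_\star$, so that
\begin{align}
2b\sqrt{1-w_\star^2}\le cw_\star.\label{eq:kant}
\end{align}
Equality holds when $z$ is parallel to $\sqrt{k_3}\,e_1+\sqrt{k_1}\,e_3$. For $w\ge w_\star$ we conclude that
\[
wq=wc-2b\sqrt{1-w^2}\ge\gamma(w-w_\star).
\]
Together with \eqref{eq:almost} and $S\ge1/5$, this proves \eqref{eq:key}.

To prove (G), let $0<w<w_\star$. Choose a unit vector $\hat r\in\operatorname{span}(e_1,e_3)$ that gives equality in \eqref{eq:kant}. Then $q<0$. Choose $n=\pm e_2$ so that $b_1=-b$, which makes $U=0$. Let $E$ have the quaternion $(w,\sqrt{1-w^2}\,n)$. The map $E-I_3$ is invertible on $n^\perp$, so $(E-I_3)\xi=\hat r$ for some $\xi\perp n$.

For $p=(n+t\xi)/\|n+t\xi\|$, the residual is $\rho\hat r$, with $\rho\to0^+$ as $t\to0^+$. Since $b_2=0$ and $m_1=-\rho/(2\tau)$, we have $V=O(\rho^2)$. Now \eqref{eq:exact} reads
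\[
w^+-w=\tfrac14Sw\big(q\rho^2+O(\rho^4)\big).
\]
Hence $0<w^+<w$ for small $t>0$. \carre

\section{}\label{app:steer}
Proof of Lemma \ref{lem:steer}: (a) Let $\mathcal R$ be the closure of the set of states reached from $E_0$ by finitely many admissible steps, including $E_0$ itself. Admissibility is an open condition and $F_p$ is continuous. Hence admissible steps from points of $\mathcal R$ stay in $\mathcal R$.

We claim that if $E\in\mathcal R$ and $w(E)<\bar w$, then $\mathcal R$ contains every rotation with the same angle as $E$. Such a rotation equals $\Phi_1(E)$ for some $\eta\in\mathbb R^3$, where
\[
\Phi_t(X)=\exp(t\eta_\times)X\exp(-t\eta_\times).
\]
The maps $\Phi_t$ preserve $w$ and the Frobenius distance, and
\[
\Phi_t(X)=X+t\big((I_3-X)\eta\big)_\times X+O(t^2).
\]

Let $X$ satisfy $w(X)\le\bar w$ and have axis $n$. For $\xi\perp n$, the vector $(X-I_3)\xi$ is orthogonal to $n$ and has length $2\sqrt{1-w(X)^2}\,\|\xi\|$. So the linear map
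\[
\xi\mapsto\big(L(X-I_3)\xi\big)\times n
\]
of $n^\perp$ to itself has least singular value at least $2\lambda_1\sqrt{1-\bar w^2}$. Let $\xi$ be the preimage of $(I_3-X)\eta\in n^\perp$, and apply the input $p=(n+t\xi)/\|n+t\xi\|$. Then $r=t(X-I_3)\xi+O(t^2)$ and $m=n+O(t)$. By \eqref{eq:class}, $\omega=t(I_3-X)\eta+O(t^2)$. Thus, for small $t>0$,
\[
\|r\|\le C_1t,\qquad\|F_p(X)-\Phi_t(X)\|_F\le C_1t^2,
\]
with $C_1$ independent of $X$.

Starting from $X_0=E$, make $N$ such steps with $t=1/N$. For large $N$, induction on $j\le N$ shows that
\[
\|X_j-\Phi_{j/N}(E)\|_F\le C_1j/N^2,
\]
that $w(X_j)<\bar w$, and that each step is admissible. Letting $N\to\infty$ proves the claim.

The function $w$ attains its minimum on the compact set $\mathcal R$, and this minimum is less than $\bar w$. If it were positive, the claim and (G) would give a point of $\mathcal R$ with a smaller value. So $\mathcal R$ contains a half-turn, and by the claim it contains all of them.

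(b) Choose $w'\in(0,\bar w)$ such that $w(E)<w'$ implies $\angle E>\pi-\varepsilon$. Let $\mathcal C=\{E:w(E)\le w'/2\}$. By (a), we may first steer $E_0$ into $\mathcal C$. From then on we define admissibility with $w'$ in place of $\bar w$. Property (G), and hence (a), still holds.

The input $e_i$ fixes the half-turn about $e_i$, with zero residual. Given $E\in\mathcal C$, steer it close to the half-turn about $e_1$ and apply $e_1$. Then steer it close to the half-turn about $e_2$ and apply $e_2$. This finite input sequence is admissible, contains $e_1$ and $e_2$, and ends in the interior of $\mathcal C$. It has the same properties for all starting points near $E$.

By compactness, finitely many such sequences serve all of $\mathcal C$. Concatenating them indefinitely gives an admissible motion in which $e_1$ and $e_2$ recur with bounded gaps. This motion is PE and keeps $w(E_k)<w'$. \carre

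\section{}\label{app:jac}
Proof of \eqref{eq:delta}--\eqref{eq:A}: The frame $(v,u,e)$ is right-handed. Write $c_d=\cos d$ and $s_d=\sin d$. For $E=H(\psi)$ and $p=c_dv+s_du$ we have
\[
y=c_dv-s_du,\qquad Lr=-2s_d(\sigma v+\mu u).
\]
Hence $\omega=2\delta e$, with $\delta$ as in \eqref{eq:delta}. By \eqref{eq:product}, the quaternion $(0,v(\psi))$ is sent to $(0,v(\psi+\delta))$. Differentiating $\psi+\delta$ in $\psi$ with $\psi+d$ held fixed gives the tangential factor $1-\mu$ at $d=0$.

Now perturb the quaternion to $(w,v+\zeta e)$ and keep first-order terms. The change in $y$ is $\tilde y=2(ws_d+\zeta c_d)e$. The change in $\omega$ is
\begin{align*}
\tilde\omega&=(L\tilde y)\times y+(Lr)\times\tilde y\\
&=2(ws_d+\zeta c_d)\big((\lambda-2\mu)s_dv+(\lambda c_d+2\sigma s_d)u\big).
\end{align*}
Since $\tilde\omega\perp e$, the quantity $\Omega^2$ is unchanged to first order. Then \eqref{eq:product} gives
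\begin{align}
\begin{split}
w^+&=w\cos\delta-\zeta\sin\delta-\tfrac12\sinc\delta\;\tilde\omega^\top v,\\
\zeta^+&=w\sin\delta+\zeta\cos\delta-\tfrac12\sinc\delta\;\tilde\omega^\top u.
\end{split}\label{eq:lin}
\end{align}
Substituting $\sin\delta=\sinc\delta\;s_d(\mu c_d+\sigma s_d)$ yields \eqref{eq:M}.

For $p=e$ we have $y=-e$, $Lr=-2\lambda e$ and $\omega=0$. With $\xi=wv+\zeta u$, the first-order changes are
\begin{align*}
\tilde y&=2(\zeta v-wu)=-2e\times\xi,\\
\tilde\omega&=e\times\big((L-2\lambda I_3)\tilde y\big).
\end{align*}
Equation \eqref{eq:lin} holds with $\delta=0$, and gives
\[
\xi^+=\xi+e\times\big((L-2\lambda I_3)(e\times\xi)\big).
\]
Evaluating this at $\xi=f$ and $\xi=f'$ yields \eqref{eq:A}. \carre

\end{document}
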